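# Necessary and Sufficient Conditions for Weak Convergence of the Nelson–Aalen Estimator under Generalized Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nelson–Aalen estimator of the cumulative hazard on a partially ordered space when each data point is visible only inside an independent random set. For any atomless distribution and any separable class of sets, the functional central limit theorem is shown to hold if and only if one explicit class of functions is Donsker. No regularity of the censoring set is needed, and the bootstrap is valid whenever the limit theorem holds. We also give necessary and sufficient conditions for weighted convergence on the whole support, where the total hazard may be infinite, together with a finite-sample maximal inequality.

# 1 Introduction

In the set-indexed survival model of Ivanoff and Merzbach ([8], [9]), a point $Y$ of a partially ordered space is seen only if it falls in a random set $\xi$. They introduced a Nelson–Aalen estimator $\hat H_n$ of the cumulative hazard $H$. Its finite-dimensional distributions were shown to be asymptotically normal for stopping sets in [8], and consistency for sets of general shape was obtained in [9].

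A functional central limit theorem was given by Carabarin Aguirre and Ivanoff ([3], Theorem 4.5; see also [2]). Write $\mu$ for the law of $Y$, and put $S(t)=\Pr(Y\ge t)$ and $\pi(t)=\Pr(t\in\xi)$. Their theorem concerns the rectangles $[0,t]$ in a Euclidean window on which $S$ and $\pi$ are bounded away from zero. It assumes that $S$ is Lipschitz, that $\Pr(s\in\xi,\,t\notin\xi)=O(|s-t|)$, and that $1/(S\pi)$ has bounded variation. These hypotheses serve the functional delta method, which requires a limit theorem for the at-risk process and an integration by parts. We know of no later work that removes them.

This paper determines exactly when the estimator satisfies the functional central limit theorem. If $\mu$ has no atoms and $\mathcal A$ is any separable class of sets of finite hazard, then $\sqrt n(\hat H_n-H)$ has a tight weak limit in $l^\infty(\mathcal A)$ if and only if the functions

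$$\frac{I_{\{Y\in A\cap\xi\}}}{S(Y)\pi(Y)},\qquad A\in\mathcal A,$$

form a Donsker class. On a window of finite hazard, the same criterion covers atoms and classes of unbounded functions. For the rectangles contained in $[0,\tau]\subset\mathbf R^d$ it reduces to

$$\int_{[0,\tau]}\frac{d\mu}{S^2\pi}<\infty. \tag{1}$$

Thus (1) replaces all the hypotheses listed above and cannot be weakened. We make no claim about weak convergence of the at-risk process, which can fail even under the hypotheses of [3].

We then turn to the whole support, where $H$ is typically infinite and a weight is needed. Over a Vapnik–Červonenkis (VC) class, the weighted process converges as soon as the variance expression of [3] is finite and an explicit bias condition holds. Both conditions are necessary when $\mu$ is atomless and the class exhausts the support by sets of finite hazard.

Related results are known for right censoring. On the line, Gill [4] treated the whole support, Stute [13] and Akritas [1] treated a single Kaplan–Meier integral, and Sánchez Sellero, González Manteiga and Van Keilegom [12] obtained a representation that is uniform over a class of integrands. Pons [11] studied the bivariate hazard. These works give sufficient conditions, and they rely on the special shape of the censoring set.

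Our proof rests on the observation that the hazard of a window is the squared Hilbert–Schmidt norm of the normalized at-risk kernel. This allows a finite-rank approximation of the kind familiar from degenerate U-statistics. Necessity uses a Paley–Zygmund argument in the spirit of Giné and Zinn [6]. On the whole support, the role of Doob's inequality is played by Pisier's type 2 property of VC classes [10], combined with an inequality of Ivanisvili, van Handel and Volberg [7].

The model and the facts we quote are collected in §2. Moments of the estimator are computed in §3, which also contains the counterexample for the at-risk process. The limit theorems are proved in §4 and applied in §5.

# 2 Framework and Definitions

## 2.1 The Set-up

Let $(T,\mathcal B)$ be a measurable space with a partial order whose graph belongs to $\mathcal B\otimes\mathcal B$. Put $E_t=\{s:s\ge t\}$, and write $s\parallel t$ if $s$ and $t$ are not comparable. Let $Y$ have law $\mu$, and let $\xi$ be a random subset of $T$ independent of $Y$. We require only that $(\xi,t)\mapsto I_{\{t\in\xi\}}$ be jointly measurable. This holds for every random closed subset of a separable metric space, and in particular for the $*$-anti-clouds of [3].

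Let $P$ be the law of $X=(Y,\xi)$, and define

$$R(X,t)=I_{\{Y\in E_t\}}I_{\{t\in\xi\}},\qquad r(t)=ER(X,t)=S(t)\pi(t),\qquad r(s,t)=E[R(X,s)R(X,t)].$$

Nobody is at risk where $r=0$, so the following convention is in force throughout.

**Assumption 2.1** *Up to $\mu$-null sets, every indexing set is contained in $T_+=\{r>0\}$ and every indexing function vanishes off $T_+$.*

All integrals over $T$ are taken over $T_+$. Put $\delta=I_{\{Y\in\xi\cap T_+\}}$, and note that $R(X,Y)=1$ when $\delta=1$.

**Definition 2.2** *The cumulative hazard $H$ and the subdistribution $\nu$ of an uncensored point are the measures*

$$dH=d\mu/S,\qquad d\nu=\pi\,d\mu=r\,dH.$$

We write $Hf$ for $\int f\,dH$, and similarly for other measures. The norm of $L^2(\lambda)$ is $\|\cdot\|_\lambda$, and $\|\cdot\|_{\mathcal F}$ is the supremum norm over a class $\mathcal F$.

**Definition 2.3** *A class of measurable functions is* separable *if it has a countable subclass such that every member is the pointwise limit of a sequence from the subclass. Sets are identified with their indicators.*

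The rectangles $[0,t]$ form a separable class. Given an integrable envelope, dominated convergence reduces the suprema below to countable ones.

## 2.2 Empirical Processes

Let $X_i=(Y_i,\xi_i)$ be i.i.d. copies of $X$, with empirical measure $P_n$, and let $\mathbb G_n=\sqrt n(P_n-P)$. A class in $L^2(P)$ is *Donsker* if $\mathbb G_n$, indexed by that class, converges weakly in the supremum norm to a tight limit.

The bootstrap empirical measure is $P_n^*\phi=n^{-1}\sum m_i\phi(X_i)$, where $(m_i)$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data. Put $\mathbb G_n^*=\sqrt n(P_n^*-P_n)$. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the weights. *Conditional convergence* means that the conditional law given the data converges in probability in the bounded Lipschitz metric.

We use the following facts from [15].

- **(F1)** Weak convergence to a tight limit is equivalent to finite-dimensional convergence plus asymptotic tightness. Sums of asymptotically tight sequences are asymptotically tight. So is a sequence $\zeta_n$ for which, given any $\eta>0$, there is an asymptotically tight $\zeta_n'$ with $\limsup\Pr(\|\zeta_n-\zeta'_n\|>\eta)\le\eta$. (These follow from Theorems 1.5.4 and 1.5.6.)
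- **(F2)** A Donsker class with bounded means has an integrable envelope, and remains Donsker when multiplied by a fixed bounded measurable function (Corollary 2.3.13, Example 2.10.10).
- **(F3)** If $\mathcal C$ is a separable VC class and $\phi\in L^2(P)$, then $\{\phi I_C:C\in\mathcal C\}$ is Donsker (Theorems 2.5.2 and 2.6.4).
- **(F4)** Over a Donsker class with a finite envelope, $\mathbb G_n^*$ converges conditionally to the limit of $\mathbb G_n$ (Theorem 3.6.1, due to Giné and Zinn [5]).

# 3 The Estimator and the At-Risk Process

## 3.1 The Nelson–Aalen Estimator

Put $R_i(t)=R(X_i,t)$ and $Z_n=\sum_{i\le n}R_i$. The estimator of [8], [9] and [3] is the measure

$$\hat H_nf=\sum_{i:\,\delta_i=1}\frac{f(Y_i)}{Z_n(Y_i)}.$$

We take the at-risk indicators to be observable; [3] explains how to arrange this. Let $\hat H_n^*$ be the estimator computed from the bootstrap sample, and set

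$$U_n=\sqrt n(\hat H_n-H),\qquad U_n^*=\sqrt n(\hat H_n^*-\hat H_n).$$

For $g\in L^1(\nu)$ and $f\in L^1(H)$ define

$$Jg(X)=\delta g(Y),\qquad Kg(X)=\int g(t)R(X,t)\,H(dt),\qquad \psi_f=J(f/r)-K(f/r).$$

Since $PJg=PKg=\nu g$, we have $P\psi_f=0$. For $w\ge0$ let

$$\Sigma^2(w)=P\big(J(w/r)\big)^2+P\big(K(w/r)\big)^2,$$

$$\sigma^2(w)=\int\frac{w^2}{r}\,dH+\iint_{s\parallel t}w(s)w(t)\frac{r(s,t)}{r(s)r(t)}\,H(ds)H(dt).$$

For indicators, $\sigma^2$ is the variance in Lemma 4.11 of [3]. The next lemma extends that formula.

**Lemma 3.1** *We have $\sigma^2(w)\le\Sigma^2(w)\le5\sigma^2(w)$. If $\Sigma(|f|)$ and $\Sigma(|f'|)$ are finite, then*

$$P\psi_f\psi_{f'}=\int\frac{f(t)f'(t)}{r(t)}(1-H\{t\})\,H(dt)+\iint_{s\parallel t}f(s)f'(t)\frac{r(s,t)}{r(s)r(t)}\,H(ds)H(dt). \tag{2}$$

**Proof:** Let $g=f/r$ and $g'=f'/r$. Then $P(Jg\,Jg')=\int gg'r\,dH$, and $P(Kg\,Kg')$ is the $H\otimes H$-integral of $g(s)g'(t)r(s,t)$.

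For $t\le s$ we have $r(s,t)=S(s)\Pr(s,t\in\xi)$. Hence $P(Jg\,Kg')$ is the same double integral restricted to $\{t\le s\}$, and $P(Kg\,Jg')$ is its restriction to $\{s\le t\}$. The identity $1-I_{\{t\le s\}}-I_{\{s\le t\}}=I_{\{s\parallel t\}}-I_{\{s=t\}}$ now gives (2). These expressions also show that $\sigma^2\le\Sigma^2$.

If $w$ is bounded and vanishes off $\{r\ge1/k\}$, a set of hazard at most $k$, then $\Sigma(w)<\infty$. Both $\|J(w/r)\|_P$ and $\|\psi_w\|_P$ are at most $\sigma(w)$, so $\|K(w/r)\|_P\le2\sigma(w)$. Monotone convergence extends the resulting bound to every $w\ge0$. □

Let $B_m(t)$ be binomial with parameters $m$ and $r(t)$. Given $X_i$ with $\delta_i=1$ and $Y_i=t$, the variable $Z_n(Y_i)$ is distributed as $1+B_{n-1}(t)$. Therefore, for bounded $\varphi$ and $f\in L^1(H)$,

$$E\int f\varphi(Z_n)\,d\hat H_n=\int f(t)\,E[\varphi(B_n(t));\,B_n(t)\ge1]\,H(dt). \tag{3}$$

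In particular,

$$E\hat H_nf=Hf-b_n(f),\qquad b_n(f)=\int f(1-r)^n\,dH. \tag{4}$$

Next let $\hat H_n^{-j}$ be the estimator computed without $X_j$. For $w\ge0$, the measure $w\,d(\hat H_n-\hat H_n^{-j})$ is a difference of two positive measures with masses

$$\alpha_j=\frac{\delta_jw(Y_j)}{Z_n(Y_j)},\qquad \beta_j=\sum_{i\ne j}\frac{\delta_iw(Y_i)R_j(Y_i)}{Z_n(Y_i)(Z_n(Y_i)-1)},$$

where $0/0=0$.

**Lemma 3.2** *$E(\beta_j\mid X_j)\le n^{-1}H(w/r)$, and $E(\alpha_j^2+\beta_j^2)\le6n^{-2}\Sigma^2(w)$.*

**Proof:** Shifting the index in the binomial sum gives

$$E\frac1{(B_m+1)\cdots(B_m+k)}\le\frac1{(m+1)\cdots(m+k)\,r^k}. \tag{5}$$

In a nonzero term of $\beta_j$, the conditional law of $Z_n(Y_i)$ given $X_i,X_j$ is that of $2+B_{n-2}(Y_i)$. The first claim thus follows from (5) with $k=2$.

Put $g=w/r$ and $q(b)=1/((b+1)(b+2))$. For integers $b\ge0$,

$$\frac1{(b+1)^2}\le2q(b),\qquad q(b)^2\le\frac{3q(b)}{2(b+3)},\qquad q(b)^2\le\frac{6q(b)}{(b+3)(b+4)}.$$

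By (5), the first inequality gives $E\alpha_j^2\le2n^{-2}\nu g^2$. The second bounds the diagonal part of $E\beta_j^2$ by

$$(n-1)\int w^2r\,Eq(B_{n-2})^2\,d\nu\le\tfrac32n^{-2}\nu g^2.$$

Consider an off-diagonal term with indices $i\ne l$. When it is nonzero, $Z_n\ge2+Z'$ at both $Y_i$ and $Y_l$, where $Z'$ counts the $n-3$ individuals other than $i,j,l$. The Cauchy–Schwarz inequality, the third inequality and (5) give

$$E[q(Z'(s))q(Z'(t))]\le\frac6{(n-2)(n-1)n(n+1)\,r(s)^2r(t)^2}.$$

Multiply by $(n-1)(n-2)w(s)w(t)r(s,t)$ and integrate against $\nu\otimes\nu$. The off-diagonal part is at most $6n^{-2}P(Kg)^2$. □

**Remark 3.3** Formula (4) and Lemma 3.2 do not use the independence of $Y$ and $\xi$. They hold for any law $Q$ of $X$ if we put $r(t)=QR(\cdot,t)$, $\nu g=QJg$ and $dH=d\nu/r$, provided $r>0$ $\nu$-a.e. For $Q=P_n$, the function $r$ becomes $Z_n/n$ and $H$ becomes $\hat H_n$.

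## 3.2 The Regularity Problem

The proof in [3] starts from weak convergence of $n^{-1/2}(Z_n-EZ_n)$ in the supremum norm. The next example shows that the Lipschitz conditions imposed there do not ensure this. Lemma 4.6 and the first assertion of Theorem 4.5 in [3] therefore need a further hypothesis. The convergence of the estimator asserted there is correct, and follows from Corollary 5.1 below.

**Example 3.4** Let $Y$ be uniform on $T=[0,1]^2$. Put $a_1=1/8$ and $a_{k+1}=a_k^2/4$. Choose a level $L$ with $\Pr(L=k)$ proportional to $k^{-3/2}$, and an independent uniform point $\Theta\in[0,1]^2$. Let

$$\xi=T\setminus\bigcup_{z\in\mathbf Z^2}\big(a_L(z+\Theta)+(0,a_L^2)^2\big).$$

Almost surely $\xi$ is the closure of its interior and has a null boundary. Moreover $\pi\equiv1-Ea_L^2$, and

$$\Pr(s\in\xi,\,t\notin\xi\mid L)\le a_L^{-2}\cdot a_L^2\,(|s_1-t_1|+|s_2-t_2|).$$

Since $S(t)=(1-t_1)(1-t_2)$, Assumptions 4.2–4.4 of [3] hold.

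Let $\mathcal I$ consist of the first index at which each level present in the sample occurs. Every open axis-parallel square of side at least $2a_k$ contains a whole censored square of any individual of level $k$, and that censored square has side $4a_{k+1}$. Starting from $(0,1/4)^2$ and passing through the levels in increasing order, we find a point $t_n\in(0,1/4)^2$ that is censored for every $i\in\mathcal I$.

This point depends only on the levels and on $(\Theta_i)_{i\in\mathcal I}$. Given these variables, the $R_i(t_n)$ with $i\notin\mathcal I$ are independent with means $S(t_n)(1-a_{L_i}^2)$. Hence

$$Z_n(t_n)-nr(t_n)=-S(t_n)\sum_{i\in\mathcal I}(1-a_{L_i}^2)+O_P(\sqrt n)\le-\tfrac12|\mathcal I|+O_P(\sqrt n).$$

Each level $k\le n^{2/3}$ occurs with probability bounded away from zero, and occurrences of different levels are negatively correlated. Thus $E|\mathcal I|\ge cn^{2/3}$ and $\operatorname{Var}|\mathcal I|\le E|\mathcal I|$. It follows that $n^{-1/2}\sup_t|Z_n(t)-EZ_n(t)|\to\infty$ in probability. □

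# 4 Functional Central Limit Theorems

## 4.1 Arbitrary Indexing Classes

Our main result applies in either of two situations.

**Assumption 4.1** *The class $\mathcal F$ is separable and satisfies one of the following.*

- *(A) It has a finite measurable envelope $\bar f\in L^1(H)$ that vanishes off a set $W$ with $H(W)<\infty$.*
- *(B) It is a class of sets, each of finite hazard, and $\mu$ has no atoms.*

**Theorem 4.2** *Under Assumption 4.1, the following are equivalent:*

*(a) $U_n$ converges weakly in $l^\infty(\mathcal F)$ to a tight limit;*

*(b) the class $\{\delta f(Y)/r(Y):f\in\mathcal F\}$ is Donsker.*

*When they hold, $\{\psi_f:f\in\mathcal F\}$ is Donsker and*

$$\sup_{f\in\mathcal F}|U_nf-\mathbb G_n\psi_f|=o_P(1),\qquad \sup_{f\in\mathcal F}|U_n^*f-\mathbb G_n^*\psi_f|=o_P(1). \tag{6}$$

*The limit $G$ of $U_n$ is mean-zero Gaussian with covariance (2), and $U_n^*$ converges conditionally to $G$.*

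In (B), finite hazard is needed merely to define $U_n$. Note also that (b) involves the censoring set only through $\pi$. The geometry of $\xi$ affects the covariance of the limit, but not its existence.

We prepare the proof with four lemmas, working under (A). Restrict all measures on $T$ to $W$, and replace $\delta$ by $\delta I_W(Y)$. Write $g=f/r$ and $\bar g=\bar f/r$, so that $\nu\bar g<\infty$. Suprema over $g$ are taken over $f\in\mathcal F$.

To treat the estimator and its bootstrap together, let $P_n^\circ$ stand for either $P_n$ (all $m_i=1$) or $P_n^*$. In both cases $\sum m_i=n$, $Em_i^2\le2$ and $Em_i^3\le5$. Put

$$\mathbb G_n^\circ=\sqrt n(P_n^\circ-P),\qquad \nu_n^\circ g=P_n^\circ Jg,\qquad r_n^\circ(t)=P_n^\circ R(\cdot,t),\qquad \hat H_n^\circ f=\nu_n^\circ(f/r_n^\circ).$$

We drop the circle when $P_n^\circ=P_n$.

The kernel $\kappa(x,t)=R(x,t)/r(t)$ satisfies

$$\|\kappa\|_{P\otimes\nu}^2=\int\frac{d\nu}r=H(W)<\infty. \tag{7}$$

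Let $D_n(t)=\mathbb G_n^\circ\kappa(\cdot,t)$, and on the atoms of $\nu_n^\circ$ let

$$V_n=\sqrt n\Big(1-\frac r{r_n^\circ}\Big)=\frac{D_n}{1+D_n/\sqrt n}.$$

Then we have the exact identities

$$\sqrt n(\hat H_n^\circ-H)f=\mathbb G_n^\circ Jg-\nu_n^\circ(gV_n),\qquad \mathbb G_n^\circ Kg=\nu(gD_n). \tag{8}$$

Call a kernel *simple* if it is a finite sum $k(x,t)=\sum_la_l(x)I_{C_l}(t)$ with bounded measurable $a_l$ and $C_l\in\mathcal B$. Simple kernels are dense in $L^2(P\otimes\nu)$. For such a kernel put $D_n^k(t)=\mathbb G_n^\circ k(\cdot,t)$, and note that $\sup_t|D_n^k(t)|=O_P(1)$.

**Lemma 4.3** *For every $\eta>0$ there is a simple kernel $k$ such that*

$$\limsup_n\Pr\big(\|V_n-D_n^k\|_{\nu_n^\circ}+\|D_n-D_n^k\|_\nu>\eta\big)\le\eta.$$

**Proof:** Let $e(x,t)=(\kappa-k)(x,t)-P(\kappa-k)(\cdot,t)$. By (7), its norm $\|e\|$ in $L^2(P\otimes\nu)$ can be made arbitrarily small. We have

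$$D_n(t)-D_n^k(t)=n^{-1/2}\sum_jm_je(X_j,t),$$

and hence $E\|D_n-D_n^k\|_\nu^2\le2\|e\|^2$.

At $t=Y_i$, separate the term $j=i$ from the others. Conditioning on $X_i$ and the weights gives

$$E\,\frac1n\sum_im_i\delta_i\Big(n^{-1/2}\sum_{j\ne i}m_je(X_j,Y_i)\Big)^2=\frac{\|e\|^2}{n^2}\sum_{i\ne j}E(m_im_j^2)\le2\|e\|^2. \tag{9}$$

The terms $j=i$ have squared norm at most $n^{-2}\sum_i\zeta_i^2$, where

$$\zeta_i=m_i^{3/2}\,\delta_i\big(1/r(Y_i)+2\sup|k|\big).$$

The factor $m_i^{3/2}$ is bounded in $L^2$. The remaining factor is independent of it and has a fixed integrable law, since $E[\delta/r(Y)]=H(W)$. So the $\zeta_i$ are uniformly integrable in $i$ and $n$. Consequently $\max_i\zeta_i=o_P(n)$ and $\sum_i\zeta_i=O_P(n)$, and therefore $n^{-2}\sum\zeta_i^2=o_P(1)$. Together with (9), this shows that for every $x>0$,

$$\limsup_n\Pr\big(\|D_n-D_n^k\|_{\nu_n^\circ}>x\big)\le2\|e\|^2/x^2. \tag{10}$$

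In particular $\|D_n\|_{\nu_n^\circ}=O_P(1)$.

Let $\theta_n$ be the maximum of $|D_n|/\sqrt n$ over the atoms of $\nu_n^\circ$. Each atom has mass at least $1/n$, so

$$\theta_n\le\|D_n-D_n^k\|_{\nu_n^\circ}+n^{-1/2}\sup|D_n^k|.$$

As $\theta_n$ does not depend on $k$, (10) gives $\theta_n=o_P(1)$. On $\{\theta_n\le1/2\}$ we have $\|V_n-D_n\|_{\nu_n^\circ}\le2\theta_n\|D_n\|_{\nu_n^\circ}=o_P(1)$. Taking $\|e\|$ small completes the proof. □

**Lemma 4.4** *Let $X_i,X_i'$, $i\le n$, be i.i.d. with an arbitrary law $Q$. Put $d_i(g)=Jg(X_i)-Jg(X_i')$ and*

$$\tilde M=\sup_g\Big|n^{-1/2}\sum_id_i(g)\Big|,\qquad \tilde N^2=\sup_g\frac1n\sum_id_i(g)^2.$$

*Then for $x>0$,*

$$\Pr(\tilde M\ge\tilde N/4,\ \tilde N>x)\ge\tfrac3{16}\Pr(\tilde N>x). \tag{11}$$

*Moreover, there is a variable $\Lambda\ge0$ with $E\Lambda^2=2(QJ\bar g)^2$ such that*

$$\sup_g\frac1n\sum_i\big(Jg(X_i)^2+Jg(X_i')^2\big)\le\tilde N^2+\Lambda^2. \tag{12}$$

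**Proof:** Exchanging $X_i$ and $X_i'$ at random multiplies the $d_i$ by independent signs $\epsilon_i$. It changes neither $\tilde N$ nor the joint law of $(\tilde M,\tilde N)$. Given the unexchanged data, choose $g$ with $\sum d_i(g)^2\ge n\tilde N^2/4$. Since $E(\sum\epsilon_id_i)^4\le3(\sum d_i^2)^2$, the Paley–Zygmund inequality gives $(\sum\epsilon_id_i)^2\ge\frac14\sum d_i^2$ with probability at least $3/16$. This proves (11).

For (12), expand the square and take $\Lambda^2=2n^{-1}\sum J\bar g(X_i)J\bar g(X_i')$. □

Write $M_n=\sup_g|\mathbb G_nJg|$ and $N_n^\circ=\sup_g\|g\|_{\nu_n^\circ}$. The next lemma is the key to necessity: it derives second moments from stochastic boundedness of the nonlinear process $U_n$.

**Lemma 4.5** *Suppose that $\|U_n\|_{\mathcal F}=O_P(1)$ or $M_n=O_P(1)$. Then $M_n=O_P(1)$, $N_n=O_P(1)$ and $\sup_g\|g\|_\nu<\infty$.*

**Proof:** Fix $\eta\in(0,1/16)$. There are variables $\rho_n=O_P(1)$ and events $\Omega_n$ with $\limsup\Pr(\Omega_n)\le\eta$ such that

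$$M_n\le\eta N_n+\rho_n\quad\text{off }\Omega_n. \tag{13}$$

This is trivial under the second hypothesis. Under the first, it follows from (8), Lemma 4.3 and the Cauchy–Schwarz inequality, with $\rho_n=\|U_n\|_{\mathcal F}+(\nu_n\bar g)\sup|D_n^k|$.

Take an independent copy of the sample, marked by primes, and apply Lemma 4.4 with $Q=P$. By (12) and (13), off $\Omega_n\cup\Omega_n'$,

$$\tilde M\le M_n+M_n'\le\tilde N/8+\rho_n'',\qquad \rho_n''=\rho_n+\rho_n'+\Lambda=O_P(1).$$

Now (11) yields

$$\tfrac3{16}\limsup_n\Pr(\tilde N>x)\le2\eta+\limsup_n\Pr(\rho_n''>x/8).$$

Let $x\to\infty$ and then $\eta\to0$. We obtain $\tilde N=O_P(1)$, and so $N_n=O_P(1)$ by (12). Since $\eta$ is arbitrary, (13) gives $M_n=O_P(1)$.

Finally, choose $x$ with $\limsup\Pr(N_n>x)<1$. For each $g$, $\nu_ng^2\to\nu g^2\in[0,\infty]$ almost surely, so $\nu g^2\le x^2$. □

**Lemma 4.6** *Suppose that $\sup_g\|g\|_\nu<\infty$. Then the class of functions $Kg$ is Donsker. If also $N_n^\circ=O_P(1)$ and*

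$$\sup_g|(\nu_n^\circ-\nu)(gI_C)|=o_P(1)\quad\text{for every }C\in\mathcal B, \tag{14}$$

*then $\sup_f|\sqrt n(\hat H_n^\circ-H)f-\mathbb G_n^\circ\psi_f|=o_P(1)$.*

**Proof:** By (7), $P(Kg)^2\le H(W)\nu g^2$. For a simple kernel, the process

$$g\mapsto\nu(gD_n^k)=\sum_l(\mathbb G_na_l)\,\nu(gI_{C_l})$$

is stochastically bounded in a fixed finite-dimensional space, and hence asymptotically tight. It differs from $\mathbb G_nKg$ by at most $\|g\|_\nu\|D_n-D_n^k\|_\nu$. Lemma 4.3 and (F1) give the first claim.

By (8), the error in the second claim is, up to sign,

$$\nu_n^\circ\big(g(V_n-D_n^k)\big)+(\nu_n^\circ-\nu)(gD_n^k)+\nu\big(g(D_n^k-D_n)\big).$$

For fixed $k$, the middle term is $o_P(1)$ uniformly in $g$, by (14). The other two are bounded by $N_n^\circ\|V_n-D_n^k\|_{\nu_n^\circ}$ and $\sup_g\|g\|_\nu\|D_n^k-D_n\|_\nu$. Lemma 4.3 makes these arbitrarily small in probability. □

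**Proof of Theorem 4.2:** *Case (A).* Assume (a) or (b), so that Lemma 4.5 applies. Then $\sup_g|(\nu_n-\nu)g|=M_n/\sqrt n\to0$ in probability. The convergence also holds in mean, since this variable is bounded by the uniformly integrable sequence $\nu_n\bar g+\nu\bar g$. Symmetrization, the contraction principle and desymmetrization give

$$E\sup_g|(\nu_n-\nu)(gI_C)|\le2E\sup_g\Big|\frac1n\sum_i\epsilon_iJg(X_i)\Big|\le4E\sup_g|(\nu_n-\nu)g|+\frac{2\nu\bar g}{\sqrt n}\to0.$$

Lemma 4.6 therefore gives the first half of (6), namely

$$U_nf=\mathbb G_nJg-\mathbb G_nKg+o_P(1)\quad\text{uniformly in }f,$$

with $\mathbb G_nKg$ asymptotically tight. Thus $U_n$ is asymptotically tight if and only if $\mathbb G_nJg$ is. All the functions involved are square integrable, so (F1) shows that (a) and (b) are equivalent and that $\{\psi_f\}$ is Donsker. Lemma 3.1 gives the covariance, because $\Sigma^2(|f|)\le(1+H(W))\nu g^2$.

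For the bootstrap, (F2) and (F4) show that $\sup_g|\mathbb G_n^*J(gI_C)|=O_P(1)$ for every $C$. This gives (14) for $P_n^\circ=P_n^*$. Apply Lemma 4.4 conditionally on the data, with $Q=P_n$. Here $\tilde M$ and $\Lambda$ are $O_P(1)$, so (11) and (12) give $N_n^\circ=O_P(1)$. Lemma 4.6 now applies to $P_n^*$. Subtracting the expansion for $P_n$ gives the second half of (6), and (F4) gives the conditional convergence.

*Case (B).* Let $\mathcal A_0$ be the countable subclass of Definition 2.3. Its union $W$ is also the union of $\mathcal F$. It suffices to show that each of (a) and (b) forces $H(W)<\infty$, for then (A) holds with $\bar f=I_W$.

Under (b), $\sup_A|\mathbb G_nJ(I_A/r)|=O_P(1)$, while $P_nJ(I_A/r)\le P_nJ(1/r)<\infty$. So the means $H(A)$ are bounded. By (F2), the envelope $J(I_W/r)$ is integrable, and its mean is $H(W)$.

Now assume (a). Case (A), applied to a single set, shows that $U_n(A)\Rightarrow N(0,\sigma^2(I_A))$. Since $\|U_n\|_{\mathcal A_0}=O_P(1)$, these variances are bounded. Hence

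$$c:=\sup_{A\in\mathcal A_0}H(I_A/r)<\infty.$$

Let $F_i=\{\delta_i=1,\ Y_i\in W,\ r(Y_i)\le n^{-2/3}\}$ and $p_n=\Pr(F_i)$. Condition on a value of $X_i$ in $F_i$, and let $A$ be the first member of $\mathcal A_0$ that contains $Y_i$. With $w=I_A$,

$$U_n(A)=\frac{\sqrt n}{Z_n(Y_i)}-\sqrt n\,\beta_i+\sqrt n(\hat H_n^{-i}-H)(A).$$

The conditional mean of $Z_n(Y_i)$ is at most $1+n^{1/3}$, and that of $\beta_i$ is at most $c/n$ by Lemma 3.2. The last term is bounded in absolute value by an $O_P(1)$ variable independent of $X_i$. Markov's inequality shows that the event $\Xi_n=\{\|U_n\|_{\mathcal A_0}>n^{1/9}\}$ has conditional probability tending to one, uniformly over the values of $X_i$ in $F_i$.

Suppose that $np_n\ge1$ along a subsequence. Then $E(\sum_iI_{F_i})^2\le2(np_n)^2$, and so

$$(1-o(1))\,np_n\le E\Big[I_{\Xi_n}\sum_iI_{F_i}\Big]\le np_n\sqrt{2\Pr(\Xi_n)}.$$

This contradicts $\Pr(\Xi_n)\to0$. Thus $p_n<1/n$ eventually, which gives $\nu(W\cap\{1/r\ge x\})=O(x^{-3/2})$. Hence $H(W)=\int_Wd\nu/r<\infty$. □

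## 4.2 Weighted Processes on the Whole Support

When the total hazard is infinite, (7) is no longer available and the bias (4) can matter. In this subsection, $\mathcal A$ is a separable class of VC dimension at most $v$, where $v\ge1$. The weight $w\ge0$ is finite and satisfies $Hw<\infty$. We put $\mathcal F=\{wI_A:A\in\mathcal A\}$, and $C$ denotes a universal constant that may change from line to line.

**Theorem 4.7** *Suppose that*

$$\sigma^2(w)<\infty \tag{15}$$

*and*

$$\int_{\{r\le\epsilon\}}w\,dH=o(\sqrt\epsilon)\quad\text{as }\epsilon\downarrow0. \tag{16}$$

*Then $U_n$ converges weakly in $l^\infty(\mathcal F)$ to a tight mean-zero Gaussian process $G$ with covariance (2), the expansions (6) hold, and $U_n^*$ converges conditionally to $G$.*

*Conversely, suppose that $\mu$ has no atoms and that $\mathcal A$ contains an increasing sequence of sets $A_k$ of finite hazard whose union covers $\{w>0\}$ up to a $\mu$-null set. If $U_n$ has a tight weak limit in $l^\infty(\mathcal F)$, then (15) and (16) hold.*

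The proof requires a maximal inequality, which we derive from two known results. Write $|\lambda|_1$ for the total variation norm of a finite signed measure.

The first is the type 2 property of VC classes [10]: for independent signs $\epsilon_j$,

$$E\Big\|\sum_j\epsilon_j\lambda_j\Big\|_{\mathcal A}^2\le Cv\sum_j|\lambda_j|_1^2. \tag{17}$$

To see the dependence on $v$, first let $\lambda_j$ be a mass $c_j$ at a point $t_j$. Then (17) is the sub-Gaussian entropy bound, combined with the VC covering bound for the probability measure with masses proportional to $c_j^2$ at $t_j$ ([15], Corollary 2.2.5 and Theorem 2.6.4). A general $\lambda_j$ is the mean of a random point mass of size $\pm|\lambda_j|_1$, so Jensen's inequality gives (17) in general. By symmetrization, the signs may be replaced by independent variables of mean zero and variance one.

The second is Theorem 1.2 of [7]. Let $\varphi$ map $\{-1,1\}^n$ into a linear space, and let $\partial_j\varphi(\epsilon)$ be half the difference between $\varphi(\epsilon)$ and its value with $\epsilon_j$ reversed. For uniform $\epsilon$ and any real-valued convex function $\Phi$,

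$$E\Phi\big(\varphi(\epsilon)-E\varphi(\epsilon)\big)\le\int_0^\infty E\Phi\Big(c_0\sum_j\chi_j(u)\,\partial_j\varphi(\epsilon)\Big)\,\omega(du). \tag{18}$$

Here $c_0$ is a universal constant and $\omega$ is a fixed probability measure. For each $u$, the $\chi_j(u)$ are i.i.d. with mean zero and variance one, and are independent of $\epsilon$.

**Proposition 4.8** *For every $n$,*

$$n\,E\sup_{A\in\mathcal A}\big|(\hat H_n-E\hat H_n)(wI_A)\big|^2\le Cv\,\Sigma^2(w). \tag{19}$$

*This remains true in the setting of Remark 3.3.*

**Proof:** Let $M(X_1,\dots,X_n)$ be the measure $w\,d\hat H_n$, and let $(X_j')$ be an independent copy of the sample. Define $\varphi(\epsilon)$ by evaluating $M$ with $X_j$ in position $j$ if $\epsilon_j=1$, and with $X_j'$ otherwise. Then $\varphi(\epsilon)$ and $\varphi(-\epsilon)$ are independent copies of $M$, so

$$E\|M-EM\|_{\mathcal A}^2\le E\|\varphi(\epsilon)-\varphi(-\epsilon)\|_{\mathcal A}^2\le4E\|\varphi(\epsilon)-E_\epsilon\varphi\|_{\mathcal A}^2.$$

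Condition on both samples, and apply (18) with $\Phi=\|\cdot\|_{\mathcal A}^2$, followed by (17). The right side is at most $Cv\sum_jE|\partial_j\varphi|_1^2$.

The two samples in $\partial_j\varphi$ agree once position $j$ is deleted. Lemma 3.2 therefore gives

$$E|\partial_j\varphi|_1^2\le E(\alpha_j+\beta_j)^2\le12n^{-2}\Sigma^2(w).$$

Summing over $j$ proves (19). □

**Proof of Theorem 4.7:** Put $\bar U_n=\sqrt n(\hat H_n-E\hat H_n)=U_n+\sqrt n\,b_n$.

*Step 1: the centred process.* Assume only (15). If $H(W)<\infty$, the Cauchy–Schwarz inequality and dominated convergence give

$$n\,b_n(wI_W)^2\le\int\frac{w^2}r\,dH\int_Wnr(1-r)^{2n}\,dH\to0. \tag{20}$$

Let $w_k=wI_{\{r\ge1/k\}}$ and $w_k'=w-w_k$. By (F3), Theorem 4.2 applies to the class $\{w_kI_A\}$. By (20), its first expansion also holds with $\bar U_n$ in place of $U_n$.

By Lemma 3.1 and dominated convergence, $\Sigma(w_k')\to0$. For almost every $x$, the map $A\mapsto\psi_{w_k'I_A}(x)$ is a signed measure of total variation at most $(J+K)(w_k'/r)(x)$. Symmetrization and (17) give

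$$E\sup_A|\mathbb G_n\psi_{w_k'I_A}|^2+E\sup_A|\mathbb G_n^*\psi_{w_k'I_A}|^2\le Cv\,\Sigma^2(w_k'). \tag{21}$$

Proposition 4.8 gives the same bound for $\bar U_n(w_k'I_A)$. Let $n\to\infty$ and then $k\to\infty$. By (F1), $\{\psi_f:f\in\mathcal F\}$ is Donsker, and

$$\sup_{f\in\mathcal F}|\bar U_nf-\mathbb G_n\psi_f|=o_P(1). \tag{22}$$

*Step 2: the bias.* Let $\phi(\epsilon)$ be the integral in (16). Under (16), $\phi(\epsilon)/\sqrt\epsilon$ is bounded on $(0,\infty)$. Dominated convergence gives

$$b_n(w)\le\int we^{-nr/2}\,dH=\int_0^\infty e^{-u}\phi(2u/n)\,du=o(n^{-1/2}). \tag{23}$$

Together with (22), this proves the assertions about $U_n$.

*Step 3: the bootstrap.* Apply (4) and (19) with $Q=P_n$, and let $\Sigma_n$ be the corresponding value of $\Sigma$. For any weight, the two functions that define $\Sigma_n$ are bounded at $X_j$ by $n\alpha_j$ and $n(\alpha_j+\beta_j)$. So $E\Sigma_n^2(w_k')\le18\Sigma^2(w_k')$ by Lemma 3.2. By (3), the mean of the bootstrap bias is at most

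$$E\int w\,(1-Z_n/n)^n\,d\hat H_n\le\int w\,Ee^{-B_n}\,dH\le\int we^{-nr/2}\,dH,$$

which is $o(n^{-1/2})$ by (23). Hence

$$\limsup_nE\sup_A|U_n^*(w_k'I_A)|\le C\sqrt v\,\Sigma(w_k').$$

Combine this with (21) and with Theorem 4.2 for $w_k$, and let $k\to\infty$. This proves the second half of (6). Conditional convergence follows from (F4).

*Step 4: necessity.* Theorem 4.2, applied to the single function $wI_{A_k}$, shows that $U_n(wI_{A_k})\Rightarrow N(0,\sigma^2(wI_{A_k}))$. These variances are bounded because $\|U_n\|_{\mathcal F}=O_P(1)$. Monotone convergence gives (15).

By Step 1, $\bar U_n$ is then asymptotically tight, and so is the deterministic sequence $\sqrt n\,b_n=\bar U_n-U_n$. This sequence is therefore relatively compact in $l^\infty(\mathcal F)$. By (20) it tends to zero at each $wI_{A_k}$, and relative compactness makes the convergence uniform in $k$. Hence

$$\sqrt n\,b_n(w)=\sup_k\sqrt n\,b_n(wI_{A_k})\to0.$$

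Since $b_n(w)\ge(1-1/n)^n\phi(1/n)$ and $\phi$ is monotone, (16) follows. □

The VC hypothesis is essential to our proof of (19). We do not obtain a criterion for arbitrary classes of functions when the total hazard is infinite.

# 5 Applications

## 5.1 Rectangles and Larger Classes of Sets

**Corollary 5.1** *Let $T=[0,1]^d$, let $\mu$ be arbitrary, and suppose that $H([0,\tau])<\infty$. The process $(U_n([0,t]))_{t\le\tau}$ has a tight weak limit in $l^\infty[0,\tau]$ if and only if (1) holds. In that case all the conclusions of Theorem 4.2 hold.*

**Proof:** We are in case (A), with $W=[0,\tau]$. The integral in (1) equals $P(J(I_W/r))^2$. Its finiteness is necessary for (b) because $W$ belongs to the class, and it is sufficient by (F3). □

If $S(\tau)>0$, the criterion is simply $\int_{[0,\tau]}d\mu/\pi<\infty$. It allows $\pi$ to be discontinuous and to approach zero. It holds for every measurable censoring set with $\pi$ bounded below, including the one in Example 3.4.

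**Corollary 5.2** *Let $\mathcal A$ be a separable class of subsets of a set $W$ on which $r$ is bounded away from zero. Then $U_n$ has a tight weak limit in $l^\infty(\mathcal A)$ if and only if $\mathcal A$ is $\mu$-Donsker.*

**Proof:** Case (A) applies. If $\mathcal A$ is $\mu$-Donsker, multiplication by $\delta I_W(Y)/r(Y)$ gives (b), by (F2).

Conversely, (b) and (F2) show that $\{\delta I_A(Y)/\pi(Y)\}$ is Donsker. The conditional mean of its empirical process, given $Y_1,\dots,Y_n$, is the empirical process of the $Y_i$ over $\mathcal A$. A Donsker class is totally bounded in the variance semimetric, and its empirical process is asymptotically equicontinuous in mean ([15], Corollary 2.3.12). Jensen's inequality transfers this equicontinuity to the conditional mean. □

For instance, if $\mu$ has a bounded density on $[0,1]^2$, the estimator and its bootstrap converge uniformly over any separable class of convex subsets of such a window ([15], §2.7).

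## 5.2 Critical Weights

Neither condition of Theorem 4.7 implies the other, even without censoring.

**Example 5.3** Let $Y$ be uniform on $T=[0,1]^d$, let $\xi=T$, and let $\mathcal A$ consist of all rectangles $[0,t]$. Take

$$w=S^{1/2}\log^{-\gamma}(e/S),\qquad\gamma\ge0.$$

Hardy's inequality in each coordinate gives $\|Kg\|_P\le2^d\|g\|_\nu$. So (15) is equivalent to $\int w^2S^{-2}\,d\mu<\infty$. The variable $S(Y)$ has density $\log^{d-1}(1/s)/(d-1)!$ on $(0,1)$. Hence (15) holds exactly when $\gamma>d/2$.

The integral in (16) has exact order $\sqrt\epsilon\,\log^{d-1-\gamma}(1/\epsilon)$, so (16) holds exactly when $\gamma>d-1$. Taking $A_k=[0,1-1/k]^d$, we conclude that the weighted process has a tight weak limit on the entire cube if and only if

$$\gamma>\max(d/2,\ d-1).$$

The variance sets the threshold on the line, and the bias sets it when $d\ge3$. □

## 5.3 Confidence Bands and a Test of Independence

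Suppose that the conclusions of Theorem 4.2 or 4.7 hold, and that $G$ is not identically zero. The distribution function of $\|G\|_{\mathcal F}$ is then continuous and strictly increasing on $[0,\infty)$ (see [14]). If $c_n$ is the conditional $(1-\alpha)$-quantile of $\|U_n^*\|_{\mathcal F}$, the band $\hat H_nf\pm c_n/\sqrt n$, $f\in\mathcal F$, therefore has asymptotic coverage $1-\alpha$.

Finally, consider the test of independence in §5.1 of [3], which builds on [11]. Here $T=[0,1]^2$, and each coordinate of $Y$ is observed through a random subset of $[0,1]$ determined by $\xi$. Let $H^1,H^2$ be the marginal hazards, with influence functions $\psi^1,\psi^2$. Put

$$\Delta(t)=H([0,t])-H^1(t_1)H^2(t_2),$$

and let $\hat\Delta_n$ and $\hat\Delta_n^*$ be its plug-in and bootstrap estimators.

Assume (1) and its two one-dimensional analogues on $[0,\tau_1]$ and $[0,\tau_2]$. Applying (6) to the three estimators gives, uniformly in $t\le\tau$,

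$$\sqrt n(\hat\Delta_n-\Delta)(t)=\mathbb G_n\big(\psi_{[0,t]}-H^2(t_2)\psi^1_{[0,t_1]}-H^1(t_1)\psi^2_{[0,t_2]}\big)+o_P(1).$$

The same expansion holds for $\sqrt n(\hat\Delta_n^*-\hat\Delta_n)$, with $\mathbb G_n^*$ in place of $\mathbb G_n$. The functions on the right form a Donsker class by (F1), so the two processes have the same Gaussian limit by (F4).

Reject $\Delta\equiv0$ when $\sup_{t\le\tau}|\hat\Delta_n|$ exceeds the conditional $(1-\alpha)$-quantile of $\sup_{t\le\tau}|\hat\Delta_n^*-\hat\Delta_n|$. This test has asymptotic level $\alpha$ provided the limit is not identically zero, and it is consistent whenever $\Delta\not\equiv0$ on $[0,\tau]$. No Lipschitz or bounded variation condition is required.
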